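\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\title{A Short Proof of the Tree Conjecture for $\alpha>2n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the network creation game of Fabrikant et al., each of $n$ agents buys edges at price $\alpha$ and also pays the sum of its distances to the other agents. The tree conjecture asserts that every pure Nash equilibrium is a tree when $\alpha>n$. Dippel and Vetta proved this for $\alpha>2n$, the widest range known. We give a shorter, self-contained proof of their theorem. Like theirs, it ends by counting degrees near the edges that lie outside a shortest path tree. One new estimate for vertices of degree two makes the count free of overlaps and removes all use of min-cycles.
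\end{abstract}

\section{Introduction}

When links are expensive, selfish agents should build no more of them than connectivity requires. The tree conjecture makes this expectation precise for the network creation game of Fabrikant et al.~\cite{FLM03}. It remains open, and the proof of the best partial result is intricate. The purpose of this paper is to simplify that proof. We first recall the game and the history of the conjecture.

\subsection{The Network Creation Game}

The agents are the elements of a set $V$ of $n$ vertices. Each vertex $v$ buys a set $E_v$ of edges incident to it, and these edges together form an undirected graph $G$. Write $d(u,v)$ for the distance in $G$, which is infinite between different components. The \emph{connection cost} of $v$ is $D(v)=\sum_{z\in V}d(v,z)$, and its total cost is $\alpha|E_v|+D(v)$, where $\alpha>0$ is the price of an edge.

We call $G$ a \emph{Nash equilibrium graph} if no vertex $v$ can lower its total cost by changing $E_v$ alone. Such a graph is connected, and each of its edges has exactly one buyer.

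\subsection{The Tree Conjecture}

Fabrikant et al.~\cite{FLM03} first posed the conjecture for all $\alpha$ above an absolute constant. Albers et al.~\cite{AEE06} refuted that version, but showed that all equilibria are trees for $\alpha\ge 12n\lceil\log n\rceil$. Mamageishvili, Mihal\'ak and M\"uller~\cite{MMM15} found equilibria with cycles at $\alpha=n-3$. In its present form, the conjecture concerns $\alpha>n$.

The first linear threshold, $273n$, is due to Mihal\'ak and Schlegel~\cite{MS13}. It was lowered to $65n$ in~\cite{MMM15}, to $17n$ by \`Alvarez and Messegu\'e~\cite{AM17}, and to $4n-13$ (for $n\ge4$) by Bil\`o and Lenzner~\cite{BL18}. Dippel and Vetta then reached $3n-3$~\cite{DV22} and finally $2n$~\cite{DV24}. The recent account of Alimi et al.~\cite{ABGL26} records no further improvement, and we know of no other proof of the last bound.

\subsection{Our Contribution}

We give a simpler proof of the main theorem of~\cite{DV24}.

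\begin{theorem}[Dippel and Vetta]\label{thm:main}
For $\alpha>2n$, every Nash equilibrium graph of the network creation game on $n$ vertices is a tree.
\end{theorem}

The framework is inherited. Following~\cite{MS13,MMM15}, we take a shortest path tree rooted at a vertex of least connection cost, and we compare the number of edges outside the tree with the vertex degrees. Following~\cite{DV24}, we associate three vertices with each such edge: its buyer $u_0$, the parent $u_1$ and the grandparent $u_2$. The aim is to find two vertices of degree at least three among them.

In~\cite{DV24} this plan requires two substantial arguments. The first bounds the number of vertices hanging from a vertex of degree two in terms of the shortest cycle through it. That argument relies on the theory of min-cycles (cycles that preserve distances), on a specially chosen tree, and on three separate case computations. The second deals with triples that overlap. It shows that the shared vertices have large subtrees, lie at depth exactly three, and are fewer than the neighbours of the root.

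Our new ingredient, Lemma~\ref{lem:key}, lets us dispense with both. It shows that if $u_0$ or $u_1$ has degree two, then $u_0$ has depth at least five and most of the subtree of $u_2$ lies under $u_1$. Its proof plays two options of the degree-two vertex against each other: selling its edge, and redirecting that edge to the root. No cycle length enters the estimate. We count $u_2$ only in this situation, and it follows quickly that no vertex is counted twice.

The auxiliary lemmas are versions of known facts. Each is credited where it appears and is proved in full.

\subsection{Overview of Paper}

Section~\ref{sec:prelim} excludes short cycles and sets up the tree. Section~\ref{sec:dev} derives inequalities from three deviations. Section~\ref{sec:main} proves the new estimate and the theorem.

\section{Preliminaries}\label{sec:prelim}

From now on $\alpha>2n$, and $G$ is a Nash equilibrium graph. We suppose, for a contradiction, that $G$ contains a cycle.

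\subsection{Short Cycles}

For an edge $vw$, let $A(v,w)=\{z: d(w,z)<d(v,z)\}$. A step from $v$ to $w$ brings each vertex of this set closer by one, and takes any other vertex at most one farther away. Hence
\begin{equation}\label{eq:step}
D(w)\le D(v)+n-2|A(v,w)|.
\end{equation}
This gives a quick proof of the one case we need of the girth bound in~\cite{MMM15}.

\begin{lemma}\label{lem:girth}
The graph $G$ has no cycle of length at most six.
\end{lemma}

\begin{proof}
Suppose $C$ is such a cycle. For an edge $vw$ of $C$ bought by $v$, let $W(vw)$ be the set of vertices $z$ such that every shortest path from $v$ to $z$ starts with $vw$. If $v$ sells this edge, only its distances to $W(vw)$ grow, each by at most four. So $4|W(vw)|\ge\alpha$, and $|W(vw)|>n/2$. As $W(vw)\subseteq A(v,w)$, inequality~\eqref{eq:step} gives $D(w)<D(v)$.

A vertex of $C$ with the largest connection cost therefore buys both of its edges on $C$. The two corresponding sets $W$ are disjoint and each has more than $n/2$ elements, which is impossible.
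\end{proof}

\subsection{The Shortest Path Tree $T$}

Let $r$ minimize $D$ over all of $V$, and let $T$ be any shortest path tree rooted at $r$. Write $T(v)$ for the set consisting of $v$ and its descendants. An edge of $G$ that is not in $T$ is an \emph{out-edge}.

Given an out-edge, denote its buyer by $u_0$ and its other end by $u_{-1}$. Let $h=d(r,u_0)$, and let $u_0,u_1,\dots,u_h=r$ be the tree path to the root. Suppose $u_j$ is the lowest common ancestor of $u_0$ and $u_{-1}$. Since $d(r,u_{-1})\le h+1$, the out-edge closes a cycle with $T$ of length at most $2j+2$. Lemma~\ref{lem:girth} forces $j\ge3$. This cycle thus contains the path $u_3u_2u_1u_0u_{-1}$, and
\begin{equation}\label{eq:deep}
h\ge3,\qquad u_{-1}\notin T(u_2).
\end{equation}
We call $(u_0,u_1,u_2)$ the \emph{stem} of the out-edge, and we split $T(u_2)$ into
\[
S_0=T(u_0),\qquad S_1=T(u_1)\setminus T(u_0),\qquad S_2=T(u_2)\setminus T(u_1).
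\]
Put $s_j=|S_j|$. The symbols $h$, $u_j$, $S_j$ and $s_j$ always refer to the stem under discussion.

The out-edge gives the lower part of its stem a second route to the root, as in~\cite{MMM15,DV24}.

\begin{lemma}\label{lem:detour}
In any stem, for $j\in\{1,2\}$ and $z\in T(u_{j-1})$, some walk from $r$ to $z$ avoids $u_j$ and has length at most $d(r,z)+2j$.
\end{lemma}

\begin{proof}
Descend in $T$ to $u_{-1}$, cross to $u_0$, climb to $u_{j-1}$, and descend to $z$. By~\eqref{eq:deep} this walk avoids $u_j$. Its length is at most
\[
(h+1)+1+(j-1)+\bigl(d(r,z)-(h-j+1)\bigr)=d(r,z)+2j.\qedhere
\]
\end{proof}

\subsection{The Pruned Graph $H$}

Obtain $H$ from $G$ by repeatedly deleting vertices of degree one other than $r$. Then $H$ is connected and contains $r$ and every cycle. The graph $G$ consists of $H$ with trees hanging from its vertices.

A stem vertex $u_j$ has the neighbours $u_{j-1}$ and $u_{j+1}$ in $H$, so $\deg_H(u_j)\ge2$. If $\deg_H(u_j)=2$, then $S_j$ consists of $u_j$ and the trees hanging from it. In that case $u_ju_{j-1}$ and $u_ju_{j+1}$ are the only edges leaving $S_j$.

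\section{Deviation Strategies}\label{sec:dev}

We record three consequences of the equilibrium condition, and then use them to determine who buys the edges of a stem.

\subsection{Three Deviation Strategies}

In the first two deviations, a vertex exchanges some of its edges for an edge to the root. This move comes from~\cite{MS13,MMM15}, and the resulting bounds are variants of those in~\cite{DV24}. In both proofs we compare the new distance to a vertex $z$ with the \emph{benchmark} $d(r,z)+1$. The benchmarks sum to $D(r)+n$.

\begin{lemma}\label{lem:light}
Every stem satisfies $(h+1)s_0+(h-1)s_1+(h-3)s_2\le n$.
\end{lemma}

\begin{proof}
Let $u_0$ exchange its out-edge for $u_0r$. The tree survives, so every benchmark is met. For $z\in S_j$, the tree path from $u_0$ through $u_j$ has length $j+d(r,z)-(h-j)$, which beats the benchmark by $h+1-2j$. The exchange cannot be profitable, so
\[
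D(r)\le D(u_0)\le D(r)+n-\sum_{j=0}^{2}(h+1-2j)s_j.\qedhere
\]
\end{proof}

To describe the second deviation, we give certain edges a \emph{rank} and a \emph{toll} $\tau$. Let $vw$ be an edge bought by $v$.
\begin{itemize}
\item It has rank $0$ if it is an out-edge or if $w$ is the parent of $v$. Its toll is then $0$.
\item It has rank $j\in\{1,2\}$ if $(v,w)=(u_j,u_{j-1})$ in some stem, taking the smaller $j$ if both values occur. Its toll is then $2j|T(w)|$.
\end{itemize}
Other edges are unranked. An edge of rank $0$ or $1$ is called \emph{cheap}. Ranks play the role of the sets $X_j^+$ of~\cite{DV24}. By~\eqref{eq:deep}, the root buys no ranked edge.

\begin{lemma}\label{lem:jump}
Let $F$ be a nonempty set of ranked edges bought by $v$. Let $s$ be the number of vertices in $T(v)$ whose tree path from $v$ avoids $F$. Then
\[
D(v)+(|F|-1)\alpha\le D(r)+n-\bigl(d(r,v)+1\bigr)s+\sum_{e\in F}\tau(e).
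\]
\end{lemma}

\begin{proof}
Let $v$ exchange $F$ for $vr$, saving at least $(|F|-1)\alpha$. It suffices to show that the right side bounds its new connection cost. For a vertex outside $T(v)$, the tree path from $r$ survives and the benchmark is met. For the $s$ vertices in the statement, the tree path from $v$ beats the benchmark by $d(r,v)+1$. Every remaining vertex lies in $T(w)$ for some $vw\in F$ of rank $j\in\{1,2\}$. The walk of Lemma~\ref{lem:detour} avoids $v$, and hence $F$, so the benchmark is exceeded by at most $2j$.
\end{proof}

The third deviation skips a vertex of degree two. It is also used in~\cite{MMM15,DV24}. For $j\in\{0,1,2\}$, let
\[
B_j=\{z: d(u_{j+1},z)=d(u_{j-1},z)+2\}.
\]
For $j\ge1$ we have $T(u_{j-1})\subseteq B_j$, because descending paths in $T$ are shortest paths.

\begin{lemma}\label{lem:skip}
If a stem vertex $u_j$ has degree two in $H$ and $u_{j+1}$ buys $u_{j+1}u_j$, then $|B_j|\le s_j$.
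\end{lemma}

\begin{proof}
Write $p,v,w$ for $u_{j+1},u_j,u_{j-1}$, and let $p$ exchange $pv$ for $pw$. A shortest path from $p$ that used $pv$ either ended in $S_j$ or continued along $vw$. In the first case it can be rerouted through $w$ with one extra step, and in the second it can be shortened. So only the vertices of $S_j$ move away from $p$, each by at most one. Every vertex of $B_j$ comes closer through the new edge. As the exchange is not profitable, $|B_j|\le s_j$.
\end{proof}

\subsection{An Observation on Ownership}

The following observation has close counterparts in~\cite{MMM15,DV24}.

\begin{observation}\label{obs:own}
\leavevmode
\begin{enumerate}
\item[(a)] Two distinct ranked edges with the same buyer have total toll greater than $n$.
\item[(b)] Each vertex buys at most one cheap edge.
\item[(c)] In every stem, $u_1$ buys $u_1u_0$ and $u_2$ buys $u_2u_1$.
\end{enumerate}
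\end{observation}

\begin{proof}
By Lemma~\ref{lem:jump} and the minimality of $D(r)$, the total toll in (a) is at least $\alpha-n>n$. Since $h\ge3$, Lemma~\ref{lem:light} gives $s_0\le n/4$ in every stem. So a cheap edge has toll at most $n/2$, and (b) follows from (a).

For (c), the vertex $u_0$ already buys a cheap edge, namely its out-edge. By (b) it does not buy the edge to its parent. Hence $u_1$ buys $u_1u_0$. That edge is cheap, so in the same way $u_2$ buys $u_2u_1$.
\end{proof}

\section{The Tree Conjecture for $\alpha>2n$}\label{sec:main}

We come to the new estimate. It says that a vertex of degree two low in a stem outweighs the part of the stem above it.

\begin{lemma}\label{lem:key}
Suppose that a stem has $\deg_H(u_i)=2$, where $i\in\{0,1\}$. Put $\sigma=\sum_{j=i+1}^{2}s_j$. Then $h\ge5$ and $\sigma<s_i$.
\end{lemma}

\begin{proof}
Write $p,v,w$ for $u_{i+1},u_i,u_{i-1}$. By Observation~\ref{obs:own}(c) and the definition of $u_0$, the vertex $p$ buys $pv$ and $v$ buys $vw$. Let $\ell=h-i$ be the depth of $v$, and let $A=A(v,w)$. Note that $B_i\subseteq A$. Let $\tau$ be the toll of $vw$, so that $\tau=0$ if $i=0$ and $\tau=2s_0$ if $i=1$.

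First suppose that $v$ sells $vw$ and buys nothing. We bound the growth of its distance to each vertex $z$.
\begin{itemize}
\item If $z\notin A$, the distance does not change.
\item If $z\in A\setminus B_i$, then $d(p,z)\le d(w,z)+1=d(v,z)$. A shortest path from $p$ to $z$ therefore avoids $v$, and the distance grows by at most one.
\item If $z\in B_i$, let $v$ climb to $r$ and descend in $T$ to $z$. This takes $\ell+d(r,z)\le 2\ell+d(v,z)$ steps. The descent is blocked only if $i=1$ and $z\in T(u_0)$. For these vertices we use Lemma~\ref{lem:detour}, at a total extra cost of at most $\tau$.
\end{itemize}
The sale is not profitable, and $|B_i|\le s_i$ by Lemma~\ref{lem:skip}. Hence
\begin{equation}\label{eq:sell}
\alpha\le |A\setminus B_i|+2\ell|B_i|+\tau\le |A|+(2\ell-1)s_i+\tau.
\end{equation}

Next suppose that $v$ exchanges $vw$ for $vr$. Using~\eqref{eq:step}, then $D(w)\ge D(r)$, and then Lemma~\ref{lem:jump} with $F=\{vw\}$, we get
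\begin{equation}\label{eq:redirect}
2|A|\le n+D(v)-D(r)\le 2n-(\ell+1)s_i+\tau.
\end{equation}
Double~\eqref{eq:sell} and substitute~\eqref{eq:redirect}. Since $\alpha>2n$, this leaves
\[
2n<3(h-i-1)s_i+3\tau.
\]
On the other hand, $(h+1)s_0\ge4s_0=2\tau$ when $i=1$. So for either value of $i$, Lemma~\ref{lem:light} gives
\[
2n\ge 2(h+1-2i)s_i+2(h-3)\sigma+4\tau.
\]
Comparing the last two displays yields
\[
2(h-3)\sigma<(h-5+i)s_i\le(h-4)s_i.
\]
The left side is nonnegative, so $h\ge5$. It then follows that $\sigma<s_i$.
\end{proof}

Call a vertex a \emph{fork} if it has degree at least three in $H$.

\begin{lemma}\label{lem:forks}
Every stem contains at least two forks. Moreover, unless $u_0$ and $u_1$ are both forks, the vertex $u_2$ buys no cheap edge and $|T(u_1)|>\frac12|T(u_2)|$.
\end{lemma}

\begin{proof}
We may assume that $\deg_H(u_i)=2$ for some $i\in\{0,1\}$. Lemma~\ref{lem:key} gives $h\ge5$ and
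\begin{equation}\label{eq:heavy}
|T(u_{j-1})|\ge s_i>s_j\qquad\text{for } i<j\le2.
\end{equation}
The case $j=2$ shows that $|T(u_1)|>\frac12|T(u_2)|$.

The vertex $u_1$ buys the cheap edge $u_1u_0$, so it buys no out-edge. Thus $u_2u_1$ has rank $2$ and toll $4(s_0+s_1)$. A cheap edge bought by $u_2$ would be a different edge, with toll at most $2s_2$. But $h\ge5$, so Lemma~\ref{lem:light} gives $4(s_0+s_1)+2s_2\le n$, contrary to Observation~\ref{obs:own}(a). Hence $u_2$ buys no cheap edge. In particular, $u_3$ buys $u_3u_2$.

Now let $i<j\le2$. We know that $u_{j+1}$ buys $u_{j+1}u_j$. If $u_j$ had degree two in $H$, Lemma~\ref{lem:skip} would give $|T(u_{j-1})|\le|B_j|\le s_j$, contradicting~\eqref{eq:heavy}. So every stem vertex above one of degree two is a fork, and at most one stem vertex has degree two.
\end{proof}

It remains to count.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
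Let $k\ge1$ be the number of out-edges. Each out-edge \emph{claims} the two lowest forks of its stem. By Observation~\ref{obs:own} and Lemma~\ref{lem:forks}, a claimed vertex $v$ is in one of three mutually exclusive situations.
\begin{itemize}
\item If $v$ is claimed as $u_0$, its unique cheap edge is the claiming out-edge.
\item If $v$ is claimed as $u_1$, its unique cheap edge is the tree edge to $u_0$.
\item If $v$ is claimed as $u_2$, it buys no cheap edge, and $u_1$ is its only child whose subtree contains more than half of $T(v)$.
\end{itemize}
So $v$ determines its position in the stem, then the stem vertices below it, and finally the out-edge. No vertex is claimed twice, and $H$ has at least $2k$ forks.

Every vertex of $H$ other than $r$ has degree at least two, and $\deg_H(r)\ge1$. Therefore
\[
\sum_{v\in V(H)}\bigl(\deg_H(v)-2\bigr)\ge 2k-1.
\]
However, $G$ has $n-1+k$ edges, and each pruning step removes one vertex and one edge. The sum thus equals $2\bigl(|E(H)|-|V(H)|\bigr)=2k-2$. This contradiction shows that $G$ is a tree.
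\end{proof}

\section{Conclusion}

We have reproved the tree conjecture for $\alpha>2n$. The range $n<\alpha\le2n$ remains open. Dippel and Vetta~\cite{DV24} identify one obstacle there: min-cycles are no longer known to be directed, that is, to have each vertex buy exactly one of their edges. The proof above does not use that property. The hypothesis $\alpha>2n$ enters directly only in Lemma~\ref{lem:girth}, Observation~\ref{obs:own}(a) and Lemma~\ref{lem:key}, so these are the steps to strengthen in any attempt to carry this argument below $2n$.

\end{document}
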